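\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\x}{\mathbf x}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bg}{\mathbf g}
\newcommand{\bq}{\mathbf q}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
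\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\tr}{\mathrm{tr}}

\title{Robustly Learning Real-valued Multi-index Models\\ without Exponential Dependence on the Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression of $K$-dimensional multi-index models (MIMs) with Gaussian inputs and adversarial label noise. Diakonikolas, Iakovidis, Kane and Ren learn every sufficiently regular MIM that retains a conditional moment of degree at most $m$ and size $\sigma$ under all label noise of squared norm $\zeta\ge\opt+\eps$. Their algorithm needs $d^{O(m)}2^{\poly_m(K/(\eps\sigma))}$ samples and time. For constant $m$, we reach the same error from $d^{O(m)}(K/\eps)^{O(K)}$ samples, with no dependence on $\sigma$. The exponent of $1/\eps$ is optimal up to a constant factor.

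For constant $K$ and $m$, our running time is polynomial in $d$ and $1/\eps$ once $\zeta$ exceeds $\opt$ by a factor of order $(\log\log(1/\eps))^2$. It is $d^{O(m)}2^{\polylog(1/\eps)}$ when $\zeta$ exceeds $\opt$ by any constant factor. Under the original hypothesis alone, the time is $d^{O(m/c)}2^{O(\eps^{-c})}$ for every constant $c\in(0,1)$. Moments of logarithmic degree make it quasi-polynomial in $d$ and $1/\eps$.

The main structural result shows that noise which is too weak to erase the relevant moments is also too weak to create much larger irrelevant ones.
\end{abstract}

\section{Introduction}

High-dimensional regression is often tractable only because the label depends on a few linear features of the input. Multi-index models are the standard way to express this.

\begin{definition}[Multi-Index Model]
A $K$-MIM is a function $f:\R^d\to\R$ with $f(\x)=f(\x_W)$ for some $K$-dimensional subspace $W$. Here $\x_W$ is the orthogonal projection of $\x$ onto $W$.
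\end{definition}

\begin{definition}[Agnostic Regression with Gaussian Inputs]
The learner receives i.i.d.\ samples from a distribution $D$ on $\R^d\times\R$ whose $\x$-marginal is the standard Gaussian $\cN_d$. It must output a function $h$ whose error $\err_D(h)=\E[(h(\x)-y)^2]$ is small in terms of $\opt=\err_D(f)$, where $f$ is an unknown member of the target class.
\end{definition}

Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR25} gave an agnostic learner for all \emph{well-behaved} MIMs. They also proved a Statistical Query (SQ) lower bound showing that its dependence on $d$ is qualitatively optimal. The dependence on the accuracy $\eps$ is less satisfactory. It is $(1/\eps)^{O(K)}$ for clean labels, but $2^{\poly(K/\eps)}$ for adversarial labels, in both samples and time. We show that adversarial labels do not require this exponential cost.

\subsection{Our Results}

We use the notion of moment matching from the lower bound of \cite{DIKR25}.

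\begin{definition}[Relative Moment Matching]
A distribution of $(\x,y')$ with $\x\sim\cN_d$ \emph{matches $m$ moments relative to} a subspace $V$ if $\E[Q(\x_{V^\perp})\mid\x_V,y']=\E[Q(\x_{V^\perp})]$ almost surely, for every polynomial $Q$ of degree at most $m$.
\end{definition}

\begin{definition}[Identifiable MIMs]\label{def:id}
A $K$-MIM $f$ is \emph{$(m,\zeta,\tau)$-identifiable} if the following holds for every subspace $V$ of dimension at most $2K$. If some distribution $D'$ with $\err_{D'}(f)\le\zeta$ matches $m$ moments relative to $V$, then $\E[(f-\E[f\mid\x_V])^2]\le\tau$.
\end{definition}

Well-behavedness \cite[Definitions 1.3 and D.1]{DIKR25} asks for more. Whenever $\E[(f-\E[f\mid\x_V])^2]>\tau$, it requires every $D'$ with $\err_{D'}(f)\le\zeta$ to violate moment matching by a margin $\sigma$, on a non-trivial fraction of the values of $\x_V$. Hence every well-behaved MIM is identifiable with the same $m,\zeta,\tau$, however small $\sigma$ is.

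Our regularity assumptions are those used in \cite{DIKR25}, up to a constant factor in $\eps$. Let $L,M,B\ge1$ and $\eps\in(0,1)$, and let $f_B$ be $f$ clipped to $[-B,B]$. With $\nabla f$ the weak gradient, we assume
\begin{equation}\label{eq:reg}
\E|\nabla f|^2\le L,\qquad \E f^2,\ \zeta,\ \tau\le M,\qquad \E(f-f_B)^2\le\eps^2/(10^4M).
\end{equation}
We also assume $d\ge3K$, since in smaller dimension one can regress on all of $\R^d$.

\begin{theorem}[Robust Regression for Identifiable MIMs]\label{thm:main}
There is a universal constant $C_0$ for which the following holds. Put $\Gamma=3KmLMB/\eps$ and $\ell=C_0Km\ln\Gamma$. Let $f$ be an $(m,\zeta,\tau)$-identifiable $K$-MIM satisfying \eqref{eq:reg}, and suppose that $\zeta\ge\opt+\eps$. For $\delta\in(0,1/2)$, there is an algorithm that draws
\[
N=d^{O(J)}\,\Gamma^{O(K)}\,\ell^{O(m)}\log(1/\delta)
\]
samples, runs in time $\poly(N)\cdot F$, and with probability at least $1-\delta$ outputs $h$ with
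\[
\err_D(h)\le(\sqrt\tau+\sqrt\opt)^2+\eps .
\]
The quantities $J$ and $F$ can be chosen in any of the following ways.
\begin{enumerate}
\item[(a)] If $\zeta\ge(C_0m\ln\ell)^2\,\opt$, then $J=2m$ and $F=\Gamma^{O(K^3\log(2K))}$.
\item[(b)] If $\opt\le(1-\gamma)\zeta$ with $\gamma\in(0,1]$, then $J=2m$ and $F=\exp(\ell^{O(m)}/\gamma^{8})$.
\item[(c)] With no further assumption, for any integer $1\le k\le\ln\Gamma$, we can take $J=O(mk)$ and $F=\exp(\ell^{O(m)}\Gamma^{1/k})$.
\end{enumerate}
\end{theorem}

The algorithm is given the numerical parameters other than $\opt$, and time counts arithmetic operations. The error bound matches the formal version of the main theorem of \cite{DIKR25}.\footnote{Theorem 1.4 of \cite{DIKR25} writes the error as $\tau+\opt+\eps$. The version proved there, Theorem D.5, gives $(\sqrt{\tau+\eps}+\sqrt\opt)^2+\eps$. We compare with the latter.} For constant $K,m,L,M,B,\gamma,\delta$, the complexities compare as follows. Every row assumes $\zeta\ge\opt+\eps$.

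\begin{center}\small
\begin{tabular}{llll}
\toprule
& Further assumption & Samples & Time\\
\midrule
\cite{DIKR25} & margin $\sigma$ & $d^{O(m)}2^{\poly(1/(\eps\sigma))}$ & $d^{O(m)}2^{\poly(1/(\eps\sigma))}$\\
(a) & $\zeta\gg(\log\log\frac1\eps)^2\opt$ & $d^{O(m)}\poly(1/\eps)$ & $d^{O(m)}\poly(1/\eps)$\\
(b) & $\opt\le(1-\gamma)\zeta$ & $d^{O(m)}\poly(1/\eps)$ & $d^{O(m)}2^{\polylog(1/\eps)}$\\
(c), constant $k$ & none & $d^{O(mk)}\poly(1/\eps)$ & $d^{O(mk)}2^{\tilde O(\eps^{-1/k})}$\\
(c), $k=\lfloor\ln\Gamma\rfloor$ & none & $d^{O(m\log(1/\eps))}$ & $d^{O(m\log(1/\eps))}2^{\polylog(1/\eps)}$\\
\bottomrule
\end{tabular}
\end{center}

For example, suppose a class is $(m,\zeta,O(\zeta))$-identifiable for all $\zeta$, and $\opt$ is known up to a constant factor. Then (a) gives error $O(\opt\cdot(\log\log\frac1\eps)^2+\eps)$ in polynomial time, and (b) gives error $O(\opt+\eps)$ in quasi-polynomial time. The next statement gives such a class. It also shows that the factor $\Gamma^{O(K)}$ in $N$ is needed.

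\begin{proposition}[The Exponent of $1/\eps$]\label{prop:lb}
Let $f(\x)=|\x_W|^2+g(\x_W)$, where $g$ is $1$-Lipschitz and $|g|\le1$. Then $f$ is $(2,\zeta,34\zeta)$-identifiable for every $\zeta$. Learning these functions to error $35\eps$ requires $\Omega_K(\eps^{-K/2})$ samples, even with clean labels and known $W$.
\end{proposition}

Two limitations remain. We do not obtain polynomial time without the gap assumed in (a). We also do not improve the exponent of $d$, since we use moments of degree at least $2m$.

\subsection{Technical Overview}

\paragraph{Source of the Exponential Cost.}
The algorithm of \cite{DIKR25} grows a subspace $V$ by adding directions that appear in the moments of $\x$ conditioned on $\x_V$ and $y$. Noise can create moments in irrelevant directions, so a new direction is only known to have correlation $\poly(\eps\sigma)$ with $W$. The dimension of $V$ then reaches $\poly(1/(\eps\sigma))$, and conditioning on $\x_V$ costs exponentially in that dimension.

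\paragraph{Comparing Signal and Noise.}
Fix a threshold $a$, and let $\pi(a)$ be the probability that the noise moves the label across $a$. By hypercontractivity, the moments of $\Ind(y\le a)$ in irrelevant directions are at most $\pi(a)\,\polylog(1/\eps)$.

Suppose that the relevant moments were below $\pi(a)/\polylog(1/\eps)$ for every $a$. We show that they could then be erased \emph{exactly}, by a relabeling that costs a small fraction of $\opt$. In case (b), identifiability then implies that $V$ already suffices for learning. So until $V$ suffices, some threshold reveals a direction with correlation $1/\polylog(1/\eps)$. Exact erasure is also what removes $\sigma$.

\paragraph{The Case of No Gap.}
In case (c) there is no spare noise budget to pay for the relabeling. We recover its cost by moving the labels closer to $f$ while preserving moment matching. If the residual has a small low-degree part, this can be done relative to $V$. Otherwise it can be done relative to an extension of $V$ that has a small overlap with $W$. Polynomial regression competes with every function of that extension.

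\paragraph{Polynomial Time.}
In case (a) the algorithm itself relabels the data, within a budget, so as to minimize a norm of the moments. Averaging over irrelevant directions removes all irrelevant moments and adds only about $2\sqrt\opt$ to the $L_2$ budget. Hence the minimizer has a constant fraction of its norm in relevant directions, unless a slightly larger budget halves the minimum. For a suitable norm, the minimum can halve only $O(\log\log(1/\eps))$ times.

Finally, we keep $\dim V=K$ by a random linear update. In case (a), a sequence of $O(K\log\Gamma)$ updates succeeds with inverse-polynomial probability.

\subsection{Related Work}

Iterated conditional moments were used to learn polynomials and ReLU networks in \cite{CM20,CKM22}, and to learn discrete-valued MIMs robustly in \cite{DIKZ25}. When $y$ depends only on $\x_W$, sharp exponents of $d$ for subspace recovery are known \cite{DLB25,LM26}.

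With adversarial labels, polynomial time is known for particular classes, including monotone single-index models \cite{WZDD25} and multiclass linear classifiers \cite{DIM26}. The idea of making a few random guesses that each succeed with constant probability, and then restarting, appears in \cite{WZDD25}. Our relabeling step is in the spirit of minimum distance methods in robust statistics \cite{DL88,ZJS22}.

The recent works \cite{DKM26,DIKM26} learn Boolean MIMs to error $(1+c)\opt+\eps$ in time quasi-polynomial in $1/\eps$, under more general marginals. Like us, they use the fact that conditioning on a moderately likely event has a limited effect on low-degree moments. Their exponent of $d$ is a sandwiching degree of the class. Their results do not cover real-valued well-behaved MIMs, for which $m$ can be far below the degree needed to approximate $f$.

\paragraph{Comparison with \cite{DIKR25}.}
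From \cite{DIKR25,DIKZ25} we take the iterative search, the conditioning on cells, the use of influence matrices, and the device of applying the structural assumption to an auxiliary labeling. Those works bound the signal from below by the assumed margin $\sigma$. We bound it from below by the noise that is actually present. The erasure theorem that does this, the minimum-norm step and the dimension-preserving update are the new ingredients.

\section{General MIM Algorithm}\label{sec:alg}

We write $\|\cdot\|$ for the $L_2$ norm of a random variable and $|\cdot|$ for the Euclidean norm. The orthonormal Hermite polynomials are $h_\alpha$, and $g^{[j]}$ is the degree-$j$ Hermite component of $g$. Set
\[
\eps_0=\frac{\eps}{100\sqrt M},\quad \Delta=\frac{\eps_0}{\ell^2},\quad p=\Big(\frac{\Delta}{B\ell}\Big)^2,\quad \Lambda=16\ell^{m/2},\quad n=\Big\lceil\Big(\frac{KBL}{\Delta}\Big)^{10}\Big\rceil,\quad\theta=\frac1n .
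\]

\begin{definition}[Cells, Labels and Good Subspaces]
Let $V$ be a $K$-dimensional subspace with an orthonormal basis.
\begin{enumerate}
\item Cut each coordinate of $V$ into $n$ intervals of Gaussian mass $1/n$. This gives a set $\cS$ of $n^K=\Gamma^{O(K)}$ equally likely \emph{cells}. We also write $S$ for the cell containing $\x_V$.
\item A \emph{label} is a random variable with values in $\cA=\Delta\mathbb Z\cap[-B,B]$, generated from $(\x,y)$ and possibly further randomness. The label $\bar y$ is obtained by clipping $y$ to $[-B,B]$ and rounding toward zero.
\item For a label $z$, let $P^z_{S,a,j}$ be the degree-$j$ component of $\x_{V^\perp}\mapsto\Pr[z\le a\mid S,\x_{V^\perp}]$.
\item Let $\cP_V$ be the space of functions that, on each cell, are polynomials of degree at most $J$ in $\x_{V^\perp}$. We call $V$ \emph{good} if $f$ is within distance $\sqrt\tau+5\eps_0$ of $\cP_V$.
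\end{enumerate}
\end{definition}

For a polynomial $P=P^{[j]}$ with $j\ge1$, let $\bM(P)=\frac1j\E[\nabla P\,\nabla P^\top]$. A \emph{Cauchy matrix} below means a matrix of fresh independent standard Cauchy entries.

\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{LearnByWalks}
\begin{enumerate}
\item Start $R$ walks, each at $\bX=(\mathbf e_1,\dots,\mathbf e_K)\bZ$ for a $K\times K$ Cauchy matrix $\bZ$.
\item Repeat $T$ times. Draw $\lceil8\ln(3RT/\delta)\rceil$ fresh batches of samples, shared by all walks. Each walk picks a uniformly random batch, computes $\bg=\textbf{SampleDirection}(\mathrm{span}\,\bX,\text{batch})$, and sets $\bX\leftarrow(\bX,\bg)\bZ$ for a $(K+1)\times K$ Cauchy matrix $\bZ$.
\item For every visited $V=\mathrm{span}\,\bX$, estimate the projection of $y$ onto $\cP_V$, using one fresh sample for all $V$. Return the estimate of largest norm.
\end{enumerate}}}

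\medskip\noindent\fbox{\parbox{0.97\textwidth}{
\textbf{SampleDirection}$(V,\text{batch})$
\begin{enumerate}
\item In cases (b) and (c), pick $(S,a,j)\in\cS\times\cA\times[J]$ uniformly. Let $\bM=\bM(\widehat P)$, where $\widehat P$ is the empirical estimate of $P^{\bar y}_{S,a,j}$.
\item In case (a), pick a random budget. Relabel the batch within this budget so that its empirical moments minimize $\sum w(S,a)\|\widehat P_{S,a,j}\|^2$. Let $\bM=\sum w(S,a)\bM(\widehat P_{S,a,j})$. The weights $w$ and the budgets are specified in Appendix~\ref{app:a}.
\item Return a unit eigenvector of $\bM$ in $V^\perp$, chosen from an orthonormal eigenbasis with probability proportional to its eigenvalue. If $\bM=0$, return any unit vector of $V^\perp$.
\end{enumerate}}}
\medskip

For the analysis, choose an orthonormal basis $\mathbf w_1,\dots,\mathbf w_K$ of $W$ whose projections onto $V^\perp$ are mutually orthogonal. Let $s_1,\dots,s_K$ be the lengths of these projections. Let $U$ be the span of the projections with $s_i\ge\theta$. This is the part of $W$ that remains to be learned.

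\begin{proposition}[Sampling a Relevant Direction]\label{prop:dir}
Fix $V$. With probability at least $1/2$, a batch of $d^{O(J)}\Gamma^{O(K)}\ell^{O(m)}$ samples is \emph{accurate for $V$} in the following sense. If $V$ is not good, then \textbf{SampleDirection} returns $\bg$ with $|\bg_U|^2\ge\chi$ with probability at least $q$ over its own coins.

In case (a), $\chi=1/18$ and $q=1/36$. In case (b), $1/\chi\le\ell^{O(m)}/\max(\gamma,\eps/M)^8$. In case (c), $1/\chi\le\ell^{O(m)}\Gamma^{1/k}$. In the last two cases, $q=\chi\,\Gamma^{-O(K)}$.
\end{proposition}

\begin{proposition}[Success of One Walk]\label{prop:walk}
Suppose that, whenever the current subspace of a walk is not good, the next direction satisfies $|\bg_U|^2\ge\chi$ with conditional probability at least $q$. Then, within $T=\lceil12K\ln(1/\theta)/\chi\rceil+1$ steps, the walk visits a good subspace with probability at least
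\[
\exp\Big(-O\big(K\chi^{-1}\ln\Gamma\cdot(K^2\ln(2K/\chi)+\ln(1/q))\big)\Big).
\]
\end{proposition}

Both propositions are proved in Appendix~\ref{app:alg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q_*$ be the probability bound of Proposition~\ref{prop:walk} for the parameters $(\chi,q/4)$. Take $R=\lceil\ln(3/\delta)/q_*\rceil$. In each of the three cases, $1/q_*\le F$.

The batches of a round are independent of the current subspaces. By Hoeffding's inequality and a union bound, the following holds except with probability $\delta/3$: in every round, for every walk, at least a quarter of the batches are accurate. Consider a modified process in which a walk at a non-good subspace is handed a unit vector of $U$ whenever this fails. (If $U=\{0\}$, then $V$ is good by Lemma~\ref{lem:proxy}.) Conditioned on all batches, the modified walks are independent and satisfy the hypothesis of Proposition~\ref{prop:walk} with $q/4$. So the real process visits a good subspace $V^*$ with probability at least $1-2\delta/3$.

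Let $h_V$ be the projection of $y$ onto $\cP_V$. The functions $\psi=|\cS|^{1/2}\Ind_S\,h_\alpha(\x_{V^\perp})$ form an orthonormal basis of $\cP_V$ with at most $|\cS|(d+1)^J$ elements. They satisfy $\|\psi^2\|\le|\cS|^{1/2}3^J$, and $\|y\|\le2\sqrt M$. As an estimator of $\E[y\psi]$, the variable $y\psi\Ind(|\psi|\le A)$ has bias at most $\|y\|\|\psi^2\|/A$ and variance at most $A^2\|y\|^2$. Take $A=d^{O(J)}\Gamma^{O(K)}$ and use median of means. Then $d^{O(J)}\Gamma^{O(K)}\log(RT/\delta)$ samples give $\widehat h_V\in\cP_V$ with $\|\widehat h_V-h_V\|\le\eps_0$ for all visited $V$, except with probability $\delta/3$.

The selected subspace satisfies $\|h_V\|\ge\|h_{V^*}\|-2\eps_0$. Therefore
\begin{align*}
\|y-\widehat h_V\|^2&\le\|y\|^2-\|h_V\|^2+\eps_0^2\le\|y-h_{V^*}\|^2+9\eps_0\sqrt M\\
&\le(\sqrt\opt+\sqrt\tau+5\eps_0)^2+9\eps_0\sqrt M\le(\sqrt\tau+\sqrt\opt)^2+\eps .
\end{align*}
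Both $T$ and $\ln(1/q_*)$ are at most $\Gamma^{O(1)}\ell^{O(m)}$, which gives the bound on $N$. Each walk takes time $\poly(N)$.
\end{proof}

\section{Erasing Conditional Moments}\label{sec:erase}

This section states the structural result behind Proposition~\ref{prop:dir}. Fix $V$, and let $\bu$ be the coordinates of $\x_U$ in an orthonormal basis. We first replace $f$ by a label that depends only on $(S,\bu)$.

\begin{lemma}[Clean Label]\label{lem:proxy}
There is a label $t=t(S,\bu)$ with $\|f-t\|\le2\eps_0$ and $\rho:=\|t-\bar y\|\le\sqrt\opt+4\Delta$.
\end{lemma}

Let $\boldsymbol\xi$ be the coordinates of $\x$ in a subspace of dimension $\dim U$ orthogonal to $V+W$. Such a subspace exists because $d\ge3K$. For $\kappa\in[0,1)$, put
\[
\bv=\sqrt\kappa\,\bu+\sqrt{1-\kappa}\,\boldsymbol\xi,\qquad \bu'=\sqrt{1-\kappa}\,\bu-\sqrt\kappa\,\boldsymbol\xi .
\]
These are independent standard Gaussians. Let $V_\kappa$ be spanned by $V$ and the directions that define $\bv$. A real random variable $y'$ is \emph{$\kappa$-matched} if $(\x,y')$ matches $m$ moments relative to $V_\kappa$.

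\begin{lemma}[Matched Labels Certify Goodness]\label{lem:good}
Suppose that $\kappa^{(J+1)/2}\le p$ and that some $\kappa$-matched $y'$ satisfies $\|t-y'\|\le\sqrt\zeta-2\eps_0$. Then $V$ is good.
\end{lemma}

\begin{proof}
We have $\|f-y'\|^2\le\zeta$ and $\dim V_\kappa\le2K$. Identifiability and Lemma~\ref{lem:proxy} give $\|t-\E[t\mid\x_{V_\kappa}]\|\le\sqrt\tau+2\eps_0$. Expanding $t$ in $\bu$ on each cell,
\[
\|t-\E[t\mid\x_{V_\kappa}]\|^2=\sum_{j\ge1}(1-\kappa^j)\|t^{[j]}\|^2\ge\|t^{[>J]}\|^2-\kappa^{J+1}B^2 .
\]
So $\|t^{[>J]}\|\le\sqrt\tau+3\eps_0$. The function $t^{[\le J]}\in\cP_V$ is then within $\sqrt\tau+5\eps_0$ of $f$.
\end{proof}

For a label $z$, let $G^z(S,a)=\Pr[z\le a\mid S]$. The \emph{reduction} $z^\circ$ is the label drawn, with fresh randomness, from the law of $z$ given $(S,\bu)$. It satisfies $G^{z^\circ}=G^z$ and $\|t-z^\circ\|=\|t-z\|$.

\begin{definition}[Energy]
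For $G:\cS\times\cA\to\R$ and $r:\cS\times\cA\to[0,\infty)$, let $I_{S,a}$ be the closed interval with center $G(S,a)$ and radius $r(S,a)$. Define
\[
\cE_G(r)=\Big(\E_S\int_\R\Big(\Delta\sum_{a\in\cA}\Ind(s\in I_{S,a})\Big)^2ds\Big)^{1/2}.
\]
\end{definition}

Informally, $\cE_{G^z}(r)$ is the $L_2$ cost of moving mass $r(S,a)$ of the label $z$ across each threshold $a$.

\begin{definition}[Balanced Labels]
A label $z$ is \emph{$(\kappa,\eta,r)$-balanced} if, for all $S$ and $a$, all $|\alpha|\le2m$ and all $|\bv|^2\le\ell$,
\[
\big|\E[h_\alpha(\bu')\Ind(z^\circ\le a)\mid S,\bv]-\Ind(\alpha=0)\,G^z(S,a)\big|\le\eta\,r(S,a).
\]
\end{definition}

For $\kappa=0$ we have $\bu'=\bu$, and the left side does not depend on $\bv$.

\begin{theorem}[Exact Erasure]\label{thm:erase}
Let $z$ be a label, let $r\ge p$, and let $\cE=\cE_{G^z}(2r)$.
\begin{enumerate}
\item[(i)] If $z$ is $(0,\Lambda^{-8},r)$-balanced, then some $0$-matched $y'$ satisfies $\|t-y'\|\le\|t-z\|+2\cE$.
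\item[(ii)] Let $\kappa\in(0,1)$, $\omega=\kappa^m/(64\Lambda^4)$ and $\eta=\omega^2\Lambda^{-8}$. Suppose that $z$ is both $(0,\eta,r)$-balanced and $(\kappa,\eta,r)$-balanced. Then some $y'$ that is $0$-matched or $\kappa$-matched satisfies
\[
\|t-y'\|\le(1-\omega)\|t-z\|+2\cE+\Delta .
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:erase}, has three steps. We merge consecutive label values into blocks whose moments are nearly Gaussian. We make the moments exact by moving a little mass between neighboring blocks. For (ii), we then shift the labels toward $t$.

\appendix
\section*{Appendix}

\paragraph{Organization.}
Appendix~\ref{app:prelim} lists standard facts. Appendix~\ref{app:erase} develops the energy and proves Theorem~\ref{thm:erase}. Appendix~\ref{app:alg} proves Propositions~\ref{prop:dir} and~\ref{prop:walk}. Appendix~\ref{app:omit} proves Lemma~\ref{lem:proxy} and Proposition~\ref{prop:lb}.

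\section{Preliminaries}\label{app:prelim}

The notation $\lesssim$ hides absolute constants that do not depend on $C_0$. We choose $C_0$ last, so $\ell$ and $\Lambda$ exceed all such constants. Note that $\ell\le C_0\Gamma^2$ and $\ln(1/p)\lesssim\ln\Gamma+\ln\ell$. For large $C_0$, and $\bu$ standard Gaussian of dimension at most $K$, we therefore have
\begin{equation}\label{eq:ell}
\ell\ge\log_2\frac1p,\qquad \Pr[|\bu|^2>\ell]\le2^{K/2}e^{-\ell/4}\le e^{-\ell/5},\qquad e^{-\ell/10}\le\frac{p}{4\cdot3^m\Lambda}.
\end{equation}
In at most $K$ variables there are at most $\ell^j$ multi-indices of degree at most $j$. From $\opt+\eps\le\zeta\le M$ we get
\begin{equation}\label{eq:gap}
\sqrt\zeta-\sqrt\opt\ge50\eps_0 .
\end{equation}

Let $T_sg=\sum_js^jg^{[j]}$ be the Gaussian noise operator. Hypercontractivity \cite{OD14} states that $\|T_sg\|_2\le\|g\|_{1+s^2}$ for $s\in[0,1]$. It also gives $\|Q^2\|\le3^j\|Q\|^2$ for polynomials $Q$ of degree at most $j$.

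\begin{fact}[Level Inequality]\label{fact:level}
If $|g|\le1$ and $\E|g|\le\pi$, then $\|g^{[\le j]}\|\le2\ell^{j/2}(\pi+p)$.
\end{fact}

\begin{proof}
We have $\ell^{-j/2}\|g^{[\le j]}\|\le\|T_{\ell^{-1/2}}g\|\le\pi^{\ell/(\ell+1)}\le(\pi+p)p^{-1/\ell}$. Now apply \eqref{eq:ell}.
\end{proof}

\begin{fact}[Pointwise Hermite Bound]\label{fact:mehler}
If $\bv$ has dimension at most $K$ and $|\bv|^2\le\ell$, then $\sum_{|\alpha|\le j}h_\alpha(\bv)^2\le4\ell^j$.
\end{fact}

\begin{proof}
Mehler's formula gives $\sum_\alpha s^{|\alpha|}h_\alpha(\bv)^2\le(1-s^2)^{-K/2}e^{s|\bv|^2/(1+s)}$. At $s=1/\ell$ the right side is at most $4$.
\end{proof}

\begin{fact}[Influence Matrices]\label{fact:infl}
Let $P=P^{[j]}$ be a polynomial on $V^\perp$, and let $P^\perp$ be its average over $\x_U$. Then
\[
\tr\,\bM(P)=\|P\|^2,\qquad \tr(\Pi_U\bM(P))\ge\max\big\{\|\E[P\mid\bu]\|^2,\ \|P-P^\perp\|^2/j\big\}.
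\]
Moreover, if $\bM\succeq0$ and $\tr(\Pi_U\bM)\ge2\chi\,\tr\,\bM>0$, then Step 3 of \textbf{SampleDirection} returns $\bg$ with $|\bg_U|^2\ge\chi$ with probability at least $\chi$.
\end{fact}

\begin{proof}
Write $P=\sum c_\alpha h_\alpha$ in a basis adapted to $U$. Then $\tr(\Pi_U\bM(P))=\sum c_\alpha^2|\alpha_U|/j$, where $|\alpha_U|$ is the degree in $\bu$. The displayed claims follow. For the last claim, $\E|\bg_U|^2=\tr(\Pi_U\bM)/\tr\,\bM$ and $|\bg_U|\le1$.
\end{proof}

The next inequality is a form of the Boman covering lemma; see \cite{Ald18}. We recall its standard proof.

\begin{fact}[Dilating Intervals]\label{fact:dilate}
If $I_a\subseteq I_a'$ are intervals with $|I'_a|\le\lambda_a|I_a|$, then $\|\sum_a\Ind_{I'_a}\|_{L_2(\R)}\lesssim\|\sum_a\lambda_a\Ind_{I_a}\|_{L_2(\R)}$.
\end{fact}

\begin{proof}
For $\psi\ge0$, let $\psi^*$ be its uncentered Hardy--Littlewood maximal function. Then $\int_{I'_a}\psi\le|I'_a|\inf_{I_a}\psi^*\le\lambda_a\int_{I_a}\psi^*$. Sum over $a$, and use $\|\psi^*\|_2\lesssim\|\psi\|_2$ and duality.
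\end{proof}

\section{Proof of the Erasure Theorem}\label{app:erase}

\subsection{Properties of the Energy}

For labels $z,z'$, define the \emph{crossing mass} $\pi^{z,z'}(S,a)=\Pr[\Ind(z\le a)\ne\Ind(z'\le a)\mid S]$. Note that $|G^z-G^{z'}|\le\pi^{z,z'}$.

\begin{lemma}[Energy Inequalities]\label{lem:energy}
The energy is monotone in $r$, and it has the following properties.
\begin{enumerate}
\item[(i)] $\cE_G(\lambda r)\le\sqrt\lambda\,\cE_G(r)$ for $\lambda\in(0,1]$, and $\cE_G(\lambda r)\lesssim\lambda\,\cE_G(r)$ for $\lambda\ge1$.
\item[(ii)] $\cE_G(r+r')\lesssim\cE_G(r)+\cE_G(r')$, \ $\cE_{G'}(r)\le\cE_G(r+|G-G'|)$, and $\cE_G(p)\lesssim\Delta/\ell$.
\item[(iii)] $\cE_{G^z}(\pi^{z,z'})\lesssim\|z-z'\|$.
\item[(iv)] Let $r>0$ have intervals $I_{S,a}$. Define
\[
w(S,a)=\frac{\Delta^2\sum_{a'}|I_{S,a}\cap I_{S,a'}|}{|\cS|\,r(S,a)^2},\qquad \|r'\|_w^2=\sum_{S,a}w(S,a)\,r'(S,a)^2 .
\]
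Then $\|r\|_w=\cE_G(r)$. For an absolute constant $C$, all $r'\ge0$ and all $\lambda\in(0,1]$,
\[
\cE_G(r')\le\sqrt\lambda\,\cE_G(r)+C\|r'\|_w/\lambda .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\cE_G(r)^2=\Delta^2\,\E_S\sum_{a,a'}|I_{S,a}\cap I_{S,a'}|$. Scaling two radii and the distance between their centers by $\lambda\le1$ scales the overlap by $\lambda$. Restoring the distance can only reduce the overlap. The case $\lambda\ge1$ is Fact~\ref{fact:dilate}.

(ii) The first claim follows from $r+r'\le\max(2r,2r')$, the triangle inequality and (i). The second is an inclusion of intervals. For the third, $\cE_G(p)\le\Delta|\cA|\sqrt{2p}\lesssim B\sqrt p=\Delta/\ell$.

(iii) Fix a cell and write $G=G^z$. Split $\pi^{z,z'}=\pi^++\pi^-$, where $\pi^+(a)=\Pr[z'\le a<z]$. Let $I^+_a=[G(a),G(a)+\pi^+(a)]$. For $a\le a'$,
\[
|I_a^+\cap I_{a'}^+|\le\big(\pi^+(a)-\Pr[a<z\le a']\big)_+\le\Pr[z'\le a,\ a'<z].
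\]
Summing over all pairs gives $\Delta^2\sum_{a,a'}|I_a^+\cap I_{a'}^+|\le\E(z-z')_+^2$. By Fact~\ref{fact:dilate}, $\cE_G(\pi^+)\lesssim\|z-z'\|$. The same argument applies to $\pi^-$, with the intervals $[G(a)-\pi^-(a),G(a)]$.

(iv) The identity is immediate. The pairs $(S,a)$ with $r'\le\lambda r$ contribute at most $\sqrt\lambda\,\cE_G(r)$, by (i). For any other pair, the interval of radius $r'$ lies in the dilate of $I_{S,a}$ by $\lambda_a=r'/(\lambda r)\ge1$. Apply Fact~\ref{fact:dilate} and the bound
\[
\sum_{a,a'}\lambda_a\lambda_{a'}|I_{S,a}\cap I_{S,a'}|\le\sum_{a,a'}\lambda_a^2|I_{S,a}\cap I_{S,a'}|.\qedhere
\]
\end{proof}

\subsection{Merging Label Values}

In the next lemma we condition on a cell and omit it from the notation. We write $G=G^z$ and $\Psi(s)=\Delta\cdot\#\{a:|s-G(a)|\le2r(a)\}$. Thus $\cE_G(2r)^2$ is the average of $\int\Psi^2$ over cells.

\begin{lemma}[Blocks]\label{lem:blocks}
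Let $r\ge p$. There are thresholds $-\infty=a_0<a_1<\dots<a_{n'}=\infty$, with $a_i\in\cA$ for $0<i<n'$, and values $z_1,\dots,z_{n'}\in\cA$ with the following properties. Define $b=i$ when $a_{i-1}<z\le a_i$, and let $p_i=\Pr[b=i]$. Then all $p_i\ge p$, and $r(a_i)\le\min(p_i,p_{i+1})$ for $0<i<n'$. Moreover,
\[
\E(z-z_b)^2\le\int\Psi^2,\qquad\sum_{0<i<n'}r(a_i)(z_{i+1}-z_i)^2\le\int\Psi^2 .
\]
\end{lemma}

\begin{proof}
Start with the \emph{cuts} $0$ and $1$. Process $a\in\cA$ in increasing order of $r(a)$. Accept $a$, and make $G(a)$ a cut, if $G(a)$ is at distance at least $r(a)$ from all existing cuts.

Let $a_i$ be the accepted thresholds and $0=c_0<\dots<c_{n'}=1$ the cuts. For $0<i<n'$, the cut $c_i=G(a_i)$ is at distance at least $r(a_i)$ from every other cut, whether that cut came earlier or later. This gives the bounds on $p_i=c_i-c_{i-1}$.

Every $a\in\cA$ has a \emph{witness}: a cut $c$ with $|G(a)-c|<r(a)$, which is $0$, $1$, or some $c_i$ with $r(a_i)\le r(a)$. An accepted threshold is witnessed by its own cut.

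Write $z=Q(s)$ with $s$ uniform on $(0,1]$, where $Q(s)=\min\{a:G(a)\ge s\}$. For $s<s'$ we have $Q(s')-Q(s)=\Delta\cdot\#\{a:s\le G(a)<s'\}$. Let $\mu_i=(c_{i-1}+c_i)/2$ and $z_i=Q(\mu_i)$.

Suppose that $s\in(c_{i-1},c_i]$ and that $G(a)$ lies between $s$ and $\mu_i$. Then $|s-G(a)|$ is at most the distance from $G(a)$ to the nearest cut, which is less than $r(a)$. Hence $|z-z_b|\le\Psi(s)$, which proves the first inequality.

Now suppose that $G(a)\in[\mu_i,\mu_{i+1})$, and let $c$ be the witness of $a$. A nearest cut to $G(a)$ is $c_i$, so $|G(a)-c_i|<r(a)$. If $c=c_i$, then $r(a_i)\le r(a)$. Otherwise $r(a_i)\le|c_i-c|<2r(a)$. In both cases, every $s$ within $r(a_i)/2$ of $c_i$ satisfies $|s-G(a)|\le2r(a)$. So $\Psi\ge z_{i+1}-z_i$ on the open interval of length $r(a_i)$ centered at $c_i$. These intervals are disjoint, which proves the second inequality.
\end{proof}

\subsection{Making the Moments Exact}

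Let $\bH=(h_\alpha)_{1\le|\alpha|\le m}$ and $\widetilde\bH=(1,\bH)$ on $\R^{\dim U}$. Let $\mathbb B=\{\bu:|\bu|^2\le\ell\}$. By Fact~\ref{fact:mehler}, $|\widetilde\bH|\le\Lambda/8$ on $\mathbb B$.

\begin{lemma}[Prescribing Moments]\label{lem:weights}
Let $\nu$ be a probability measure with density at most $2/p$ with respect to the standard Gaussian. Suppose that $|\E_\nu h_\alpha|\le4\Lambda^{-8}$ for $1\le|\alpha|\le2m$. Then for every vector $\bq$ there is a function $g_\bq=\Ind_{\mathbb B}\langle\mathbf a,\widetilde\bH\rangle$ with
\[
\E_\nu[g_\bq\bH]=\bq,\qquad 0\le g_\bq\le\Lambda|\bq|,\qquad|\mathbf a|\le\Lambda|\bq| .
\]
\end{lemma}

\begin{proof}
Let $Q$ have degree at most $m$ and Gaussian norm $1$. Expanding $Q^2$ in the Hermite basis gives
\begin{equation}\label{eq:gram}
|\E_\nu Q^2-1|\le3^m\ell^m\cdot4\Lambda^{-8}\le1/(2\Lambda).
\end{equation}
By Cauchy--Schwarz and \eqref{eq:ell}, $\E_\nu[Q^2\Ind_{\mathbb B^c}]\le(2/p)3^me^{-\ell/10}\le1/(2\Lambda)$. So the matrix $\boldsymbol\Sigma=\E_\nu[\Ind_{\mathbb B}\widetilde\bH\widetilde\bH^\top]$ satisfies $\|\boldsymbol\Sigma-\bI\|_{\rm op}\le1/\Lambda$ and $\|\boldsymbol\Sigma^{-1}-\bI\|_{\rm op}\le2/\Lambda$.

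Put $c=\Lambda|\bq|/2$ and $\mathbf a=\boldsymbol\Sigma^{-1}(c,\bq)$. Then $\E_\nu[g_\bq\widetilde\bH]=(c,\bq)$. Since $|(c,\bq)|\le1.5c$, we have $|\mathbf a|\le2c$. On $\mathbb B$ we have $|g_\bq-c|\le(\Lambda/8)(|\bq|+3c/\Lambda)\le c$.
\end{proof}

\paragraph{The Repair Step.}
Let $z=z^\circ$ be $(\kappa,\eta,r)$-balanced, with $\kappa\in[0,1)$ and $\eta\le\Lambda^{-8}$. Apply Lemma~\ref{lem:blocks} in each cell. Condition on $S$ and on $\bv\in\mathbb B$; if $\kappa=0$, allow every $\bv$. Subtracting the balance conditions at $a_{i-1}$ and $a_i$ gives
\[
\big|\E[h_\alpha(\bu')\Ind(b=i)\mid S,\bv]-\Ind(\alpha=0)p_i\big|\le2\eta p_i\qquad(|\alpha|\le2m).
\]
The thresholds $\pm\infty$ contribute no error, because $\bu'$ is standard Gaussian given $(S,\bv)$. Hence $p_i(\bv):=\Pr[b=i\mid S,\bv]\ge p_i/2$. It follows that the law $\nu_i$ of $\bu'$ given $(S,\bv,b=i)$ satisfies the hypotheses of Lemma~\ref{lem:weights}.

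For $0<i<n'$, let $\bq_i=\E[\bH(\bu')\Ind(b\le i)\mid S,\bv]$. Then $|\bq_i|\le\ell^{m/2}\eta\,r(a_i)$. Move a point of block $i$ to block $i+1$ with probability $g_{\bq_i/p_i(\bv)}(\bu')$, where $g$ is formed for $\nu_i$. This probability is at most $\Lambda^2\eta\le1/2$. Let $\tilde b$ be the new block index. Then
\[
\E[\bH(\bu')\Ind(\tilde b\le i)\mid S,\bv]=\bq_i-\bq_i=0 ,
\]
so $\bH(\bu')$ has mean zero on each new block. For all other $\bv$, put $\tilde b=b$.

The mass moved from block $i$ to block $i+1$ is at most
\begin{equation}\label{eq:moved}
\Lambda|\bq_i|\le\Lambda^2\eta\,r(a_i)\le\Lambda^2\eta\min(p_i,p_{i+1}).
\end{equation}
With $\cE=\cE_{G^z}(2r)$, Lemma~\ref{lem:blocks} therefore gives
\begin{equation}\label{eq:cost}
\|z-z_b\|\le\cE,\qquad\|z_b-z_{\tilde b}\|\le\cE .
\end{equation}

We will use the following criterion. Suppose each point is assigned one of finitely many classes, using only $(S,\bv,\bu')$ and fresh randomness. Suppose also that $\bH(\bu')$ has mean zero on each class, given $(S,\bv)$. Then every function $y'$ of $(S,\bv,\text{class})$ is $\kappa$-matched. Indeed, given $S$, the vector $\x_V$ is independent of $(\bv,\bu',\text{class})$. The coordinates of $\x_{V_\kappa^\perp}$ other than $\bu'$ are independent of all these variables.

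\begin{proof}[Proof of Theorem~\ref{thm:erase}]
We may replace $z$ by $z^\circ$. For (i), run the repair step with $\kappa=0$ and take $y'=z_{\tilde b}$. The bound follows from \eqref{eq:cost}.

For (ii), note that the blocks do not depend on $\kappa$. Define the residual $Y=(t-z_b)\Ind(\bu\in\mathbb B)$. It takes finitely many values, and
\begin{equation}\label{eq:resid}
\|Y\|\le\|t-z\|+\cE,\qquad\|t-z_b-Y\|\le2Be^{-\ell/10}.
\end{equation}
Let $Y_{i,\alpha}=\E[Yh_\alpha(\bu)\mid S,b=i]$. Put $\vartheta_i^2=\sum_{|\alpha|\le m}Y_{i,\alpha}^2$ and $\Theta=\E_S\sum_ip_i\vartheta_i^2$.

\medskip\noindent\emph{Case 1: $\Theta\le\|Y\|^2/(4\Lambda^4)$.}
We construct a $0$-matched label. Condition on $S$ and $b=i$, and form $g$ for the conditional law of $\bu$. For each value $s\neq0$ of $Y$, let
\[
\mu_s=\Pr[Y=s],\qquad\bq_s=\E[\bH(\bu)\Ind(Y=s)],\qquad\psi_s=\Ind(Y=s)+g_{-\bq_s}(\bu).
\]
Since $Y$ vanishes outside $\mathbb B$, we have $|\bq_s|\le\Lambda\mu_s$. Lemma~\ref{lem:weights} then gives
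\[
\E[\psi_s\bH]=0,\qquad\sum_s\psi_s\le2\Lambda^2,\qquad\E\psi_s\le2\Lambda^2\mu_s,\qquad|\E[Yg_{-\bq_s}]|\le\Lambda^2\mu_s\vartheta_i .
\]

Let $c=1/(4\Lambda^2)$. With probability $c\psi_s$, put the point in a new class $(i,s)$ and give it the label $z_i+cs$. These probabilities sum to at most $1/2$. So we can also run the repair step for $\kappa=0$, with the two kinds of move mutually exclusive. Points outside the new classes get the label $z_{\tilde b}$. Each new class has mean-zero $\bH$, so removing it preserves this property for the repaired blocks. Hence the resulting $y'$ is $0$-matched.

Write $y'=z_{\tilde b}+Z$, where $Z=cs$ on the class $(i,s)$ and $Z=0$ elsewhere. Given $S$ and $b=i$,
\begin{align*}
\E[(Y-Z)^2-Y^2]&=c\sum_s\E[\psi_s(c^2s^2-2csY)]\\
&\le c^2\sum_s\mu_s\big(-\tfrac32s^2+2|s|\Lambda^2\vartheta_i\big)\le c^2\big(-\E Y^2+2\Lambda^4\vartheta_i^2\big).
\end{align*}
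Averaging gives $\|Y-Z\|^2\le(1-1/(32\Lambda^4))\|Y\|^2$, and so $\|Y-Z\|\le(1-\omega)\|Y\|$. By \eqref{eq:cost} and \eqref{eq:resid},
\[
\|t-y'\|\le2Be^{-\ell/10}+(1-\omega)\|Y\|+\cE .
\]

\medskip\noindent\emph{Case 2: $\Theta>\|Y\|^2/(4\Lambda^4)$.}
We construct a $\kappa$-matched label. In each cell, define
\[
\varphi_i(\bv)=\frac{\kappa^m}2\sum_{|\alpha|\le m}\kappa^{-|\alpha|/2}\,Y_{i,\alpha}\,h_\alpha(\bv).
\]
Its Gaussian norm satisfies $\|\varphi_i\|^2\le\kappa^m\vartheta_i^2/4$.

The vector $\boldsymbol\xi$ is independent of $(S,\bu,z)$, and $\E[h_\alpha(\bv)\mid\bu]=\kappa^{|\alpha|/2}h_\alpha(\bu)$. Hence $\E[Y\varphi_b(\bv)]=\kappa^m\Theta/2$. Since $z$ is $(0,\eta,r)$-balanced, the calculation in \eqref{eq:gram} also gives
\[
\E[\varphi_i(\bv)^2\mid S,b=i]=\E[T_{\sqrt\kappa}(\varphi_i^2)(\bu)\mid S,b=i]\le2\|\varphi_i\|^2 .
\]
Therefore
\[
\|Y-\varphi_b\|^2\le\|Y\|^2-\kappa^m\Theta/2\le(1-8\omega)\|Y\|^2 .
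\]
In particular, $\kappa^m\Theta\le2\|Y\|^2$.

Run the repair step for $\kappa$. Let $y'=z_{\tilde b}+\varphi_{\tilde b}(\bv)$ if $\bv\in\mathbb B$, and $y'=0$ otherwise. This label is $\kappa$-matched, since we may use a single class when $\bv\notin\mathbb B$. By \eqref{eq:moved},
\[
\|\varphi_b-\varphi_{\tilde b}\|^2\le4\Lambda^2\eta\,\E_S\sum_ip_i\|\varphi_i\|^2\le\Lambda^2\eta\,\kappa^m\Theta\le2\omega^2\|Y\|^2 .
\]
So $\|Y-\varphi_{\tilde b}\|\le(1-4\omega+\sqrt2\,\omega)\|Y\|\le(1-\omega)\|Y\|$. The event $\bv\notin\mathbb B$ adds at most $Be^{-\ell/10}$ to the error. Thus
\[
\|t-y'\|\le3Be^{-\ell/10}+(1-\omega)\|Y\|+\cE .
\]

In both cases, the claim follows from \eqref{eq:resid} and $3Be^{-\ell/10}\le Bp\le\Delta$.
\end{proof}

\section{Analysis of the Algorithm}\label{app:alg}

The Hermite coefficients of $P^z_{S,a,j}$ are the means of $|\cS|\Ind_S\Ind(z\le a)h_\alpha(\x_{V^\perp})$. These variables have second moment at most $|\cS|$. Empirical estimates always mean the corresponding sample averages. By Chebyshev's inequality, $d^{O(J)}\Gamma^{O(K)}/\nu^2$ samples estimate all $P^{\bar y}_{S,a,j}$ with $0\le j\le J$ to total Euclidean error $\nu$, with probability at least $3/4$.

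\subsection{Finding a Relevant Direction: Cases (b) and (c)}

In case (b) we may assume $\gamma\ge\eps/M$, because $\opt\le\zeta-\eps\le(1-\eps/M)\zeta$. We set
\[
\text{(b)}\quad\kappa=0,\ \ \omega=\frac\gamma4;\qquad\qquad\text{(c)}\quad\kappa=\frac{\Gamma^{-1/(8mk)}}{8\ell^2},\ \ \omega=\frac{\kappa^m}{64\Lambda^4}.
\]
In both cases, let
\[
\eta=\omega^2\Lambda^{-8},\qquad\lambda=(\omega/\ell)^2,\qquad\beta=\frac{\lambda\eta}{28(2\ell)^m}.
\]
Let $J\ge2m$ be the least integer with $\kappa^{(J-2m+1)/4}\le\beta p$, and put $\chi=\beta^2/(2J)$. In case (b), $J=2m$. In case (c), $\ln(1/(\beta p))=O(\ln\Gamma+m\ln\ell)$, so $J=O(mk)$. In both cases $1/\chi=\ell^{O(m)}\omega^{-8}$, as claimed in Proposition~\ref{prop:dir}.

\begin{lemma}[A Revealing Threshold]\label{lem:reveal}
If $V$ is not good, then some $P=P^{\bar y}_{S,a,j}$ with $1\le j\le J$ satisfies $\|P-P^\perp\|\ge\beta(\|P\|+p)$.
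\end{lemma}

\begin{proof}
Suppose there is no such $P$. We show that $V$ is good. Let $\pi=\pi^{\bar y,t}$, and fix $S$ and $a$.

Given $S$, the label $t$ is independent of $\x_{(V+U)^\perp}$. So $P^\perp$ is the degree-$j$ component of $\E[\Ind(\bar y\le a)-\Ind(t\le a)\mid S,\x_{(V+U)^\perp}]$. By Fact~\ref{fact:level}, $\|P^\perp\|\le2\ell^{j/2}(\pi+p)$. Our supposition then gives
\[
\|P-P^\perp\|\le2\beta(\|P^\perp\|+p)\le6\beta\ell^{j/2}(\pi+p).
\]
Let $\phi(\bu)=\Pr[\bar y\le a\mid S,\bu]$. Since $\phi^{[j]}=\E[P-P^\perp\mid\bu]$, we obtain
\begin{equation}\label{eq:small}
\|\phi^{[j]}\|\le6\beta\ell^{j/2}(\pi+p)\qquad(1\le j\le J).
\end{equation}

Let $r=\lambda\pi+p$. We claim that $\bar y$ is $(\kappa',\eta,r)$-balanced for both $\kappa'\in\{0,\kappa\}$. We have $\bu=\sqrt{\kappa'}\,\bv+\sqrt{1-\kappa'}\,\bu'$. The Hermite addition formula gives
\[
\E[h_\alpha(\bu')\phi(\bu)\mid\bv]=(1-\kappa')^{|\alpha|/2}\sum_{\alpha'}\widehat\phi(\alpha+\alpha')\binom{\alpha+\alpha'}{\alpha}^{1/2}(\kappa')^{|\alpha'|/2}h_{\alpha'}(\bv).
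\]
The term $\alpha=\alpha'=0$ equals $G^{\bar y}(S,a)$. Let $|\alpha|\le2m$ and $|\bv|^2\le\ell$. By Fact~\ref{fact:mehler}, the terms with $|\alpha'|=i$ sum in absolute value to at most
\[
2^{m+1}(2\kappa\ell)^{i/2}\,\|\phi^{[|\alpha|+i]}\| .
\]
For $1\le|\alpha|+i\le J$, use \eqref{eq:small} and $2\kappa\ell^2\le1/4$. These terms total at most $24(2\ell)^m\beta(\pi+p)$. For $|\alpha|+i>J$, use $\|\phi\|\le1$ and $2\kappa\ell\le\sqrt\kappa\le1/4$. These terms total at most $2^{m+2}\kappa^{(J-2m+1)/4}\le2^{m+2}\beta p$. The whole error is at most $\eta\lambda(\pi+p)\le\eta r$, which proves the claim.

By Lemma~\ref{lem:energy}, $\cE_{G^{\bar y}}(2r)\lesssim\sqrt\lambda\,\rho+\Delta/\ell$. Hence $2\cE_{G^{\bar y}}(2r)\le\omega\rho+\Delta$.

In case (b), Theorem~\ref{thm:erase}(i) gives a $0$-matched $y'$ with
\[
\|t-y'\|\le(1+\gamma/4)\rho+\Delta\le\sqrt\opt+\gamma\sqrt\zeta/4+6\Delta\le\sqrt\zeta-2\eps_0 .
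\]
The last step uses \eqref{eq:gap} and $\sqrt\zeta-\sqrt\opt\ge\gamma\sqrt\zeta/2$. In case (c), Theorem~\ref{thm:erase}(ii) gives a $0$-matched or $\kappa$-matched $y'$ with $\|t-y'\|\le\rho+2\Delta\le\sqrt\zeta-2\eps_0$. In both cases $V$ is good, by Lemma~\ref{lem:good}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dir} in cases (b) and (c)]
With probability at least $1/2$, the batch estimates every $P^{\bar y}_{S,a,j}$ within $\beta p/2$. Assume this, and assume that $V$ is not good. The triple of Lemma~\ref{lem:reveal} is picked with probability $1/(|\cS||\cA|J)=\Gamma^{-O(K)}$. For that triple,
\[
\|\widehat P-\widehat P^\perp\|\ge\beta(\|P\|+p/2)\ge\beta\|\widehat P\| ,
\]
and $\widehat P\neq0$. Fact~\ref{fact:infl} completes the proof.
\end{proof}

\subsection{Finding a Relevant Direction: Case (a)}\label{app:a}

For a label $z$, let $\bP^z$ be the collection of all $P^z_{S,a,j}$ with $1\le j\le2m$. Let $r^z(S,a)^2=\sum_{j=1}^{2m}\|P^z_{S,a,j}\|^2$.

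The algorithm estimates $G^{\bar y}$ and $r^{\bar y}$ within $p$, and adds $p$ to the second estimate. This gives $\widehat G$ and $\widehat r$ with
\[
|\widehat G-G^{\bar y}|\le p,\qquad\max(r^{\bar y},p)\le\widehat r\le r^{\bar y}+2p .
\]
It then computes the weights $w$ of Lemma~\ref{lem:energy}(iv) for $(\widehat G,\widehat r)$. Write
\[
\widehat\cE=\cE_{\widehat G},\qquad H=\widehat\cE(\widehat r),\qquad\mu=\Lambda^{-34}H,\qquad\|\bP\|_w^2=\sum_{S,a,j}w(S,a)\|P_{S,a,j}\|^2 .
\]
Since $\|\widehat r\|_w=H$, we have $\|\bP^{\bar y}\|_w\le H$ and $w\le(H/p)^2$.

\begin{lemma}[Cheap Relabelings Retain Signal]\label{lem:range}
There is an absolute constant $c_1\in(0,1)$ with the following property. If $V$ is not good and $\rho\le c_1\sqrt\zeta$, then every label $z$ with $\|z-\bar y\|\le c_1\sqrt\zeta$ satisfies $\|\bP^z\|_w\ge\mu$.
\end{lemma}

\begin{proof}
The hidden constants in this proof do not depend on $c_1$. Let $\pi=\pi^{\bar y,z}$. By Lemma~\ref{lem:energy} and \eqref{eq:gap}, for $C_0$ large in terms of $c_1$,
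\begin{equation}\label{eq:pi}
\widehat\cE(\pi+p)\le\cE_{G^{\bar y}}(\pi+2p)\lesssim c_1\sqrt\zeta+\Delta/\ell\lesssim c_1\sqrt\zeta .
\end{equation}
The label $z$ is $(0,\Lambda^{-8},r)$-balanced for $r=\Lambda^8r^z+p$. Also,
\[
\cE_{G^z}(2r)\le\widehat\cE(2r+\pi+p)\lesssim\Lambda^8\widehat\cE(r^z)+c_1\sqrt\zeta .
\]
Since $V$ is not good, Theorem~\ref{thm:erase}(i) and Lemma~\ref{lem:good} imply $\sqrt\zeta-2\eps_0<2c_1\sqrt\zeta+2\cE_{G^z}(2r)$. We have $2\eps_0\le\sqrt\zeta/25$. So for small $c_1$ we get $\sqrt\zeta\lesssim\Lambda^8\widehat\cE(r^z)$.

Fact~\ref{fact:level} gives $\widehat r\le r^z+4\ell^m(\pi+p)$. Together with \eqref{eq:pi}, this yields
\[
H\lesssim\widehat\cE(r^z)+\ell^m\sqrt\zeta\lesssim\Lambda^{10}\,\widehat\cE(r^z).
\]
Hence $\widehat\cE(r^z)\ge2\Lambda^{-11}H$. Lemma~\ref{lem:energy}(iv) with $\lambda=\Lambda^{-22}$ now gives $\|\bP^z\|_w=\|r^z\|_w\ge\Lambda^{-33}H/C\ge\mu$.
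\end{proof}

Let $s=2\lceil34\log_2\Lambda\rceil$, so that $s\lesssim m\ln\ell$. Let $\rho_1=c_1\sqrt\zeta/(4s)$. The hypothesis of case (a) gives $\sqrt\opt\le\rho_1/2$, and \eqref{eq:gap} gives $4\Delta\le\rho_1/2$. Thus $\rho\le\rho_1$. Define
\[
E_i=\inf\{\|\bP^z\|_w:\ \|z-\bar y\|\le4i\rho_1\},\qquad\nu=\min\{p\Lambda^{-34}/16,\ \rho_1^2\}.
\]

The algorithm picks $i\in\{0,\dots,s-1\}$ uniformly. It assigns to each example of the batch a probability distribution over new labels in $\cA$. The average squared change of the label must be at most $(4i\rho_1)^2+\nu$. Subject to this, it minimizes $\|\widehat\bP\|_w$ to within $\mu/16$, where $\widehat\bP$ consists of the empirical moments of the new labels. This is a convex program of polynomial size.

\begin{lemma}[The Empirical Program]\label{lem:emp}
With probability at least $3/4$, a batch of $d^{O(m)}\Gamma^{O(K)}\ell^{O(m)}$ samples has the following property. For every $i$, we have $\|\widehat\bP\|_w\le E_i+\mu/8$. Moreover, $\|\widehat\bP-\bP^z\|_w\le\mu/8$ for some label $z$ with $\|z-\bar y\|\le(4i+2)\rho_1$.
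\end{lemma}

\begin{proof}
For $a'\in\cA$, let $\boldsymbol\Phi(\x,y,a')$ be the vector with entries $(a'-\bar y)^2$ and $|\cS|\Ind_S\Ind(a'\le a)h_\alpha(\x_{V^\perp})$, over all $S$, $a$ and $1\le|\alpha|\le2m$. The set of pairs $(\|z-\bar y\|^2,\bP^z)$ over all labels $z$ is convex. Its support function is $\mathbf c\mapsto\E\max_{a'}\langle\mathbf c,\boldsymbol\Phi(\x,y,a')\rangle$. The corresponding empirical set has the empirical version of this support function.

The Hausdorff distance between the two sets is the largest difference of their support functions over $|\mathbf c|\le1$. We bound it with the vector contraction inequality \cite{Mau16}. That inequality states that, for a $1$-Lipschitz function $\psi$ and independent uniform signs $\varsigma$,
\[
\E\sup_{\mathbf c}\sum_l\varsigma_l\,\psi(F_l(\mathbf c))\le\sqrt2\,\E\sup_{\mathbf c}\sum_{l,a'}\varsigma_{l,a'}F_l(\mathbf c)_{a'} .
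\]
Apply it with $\psi=\max$, after symmetrization. For a batch of size $N_0$, the expected Hausdorff distance is at most $(8\sum_{a'}\E|\boldsymbol\Phi(\x,y,a')|^2/N_0)^{1/2}$. For the stated batch size, the distance is therefore less than $\nu$ with probability at least $3/4$.

A Euclidean error of $\nu$ is at most $\mu/16$ in $\|\cdot\|_w$, because $w\le(H/p)^2$. The first claim follows. The second follows as well, since $(4i\rho_1)^2+2\nu\le((4i+2)\rho_1)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dir} in case (a)]
With probability at least $1/2$, the estimates $\widehat G,\widehat r$ are accurate and Lemma~\ref{lem:emp} applies. Assume this, and assume that $V$ is not good. By Lemma~\ref{lem:range}, $H\ge E_0\ge\dots\ge E_s\ge\Lambda^{-34}H$. So at least half of the indices $i$ satisfy $E_{i+1}\ge E_i/2$. Fix such an $i$, and take $z$ from Lemma~\ref{lem:emp}.

The reduction of $z$ satisfies $\bP^{z^\circ}=\E[\bP^z\mid\bu]$ and
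\[
\|z^\circ-\bar y\|\le\|z-t\|+\rho\le\|z-\bar y\|+2\rho\le4(i+1)\rho_1 .
\]
Consequently,
\[
\|\E[\widehat\bP\mid\bu]\|_w\ge E_{i+1}-\mu/8\ge\tfrac38E_i\ge\tfrac13\|\widehat\bP\|_w .
\]
By Fact~\ref{fact:infl}, $\tr(\Pi_U\bM)\ge\frac19\tr\,\bM>0$. So $|\bg_U|^2\ge1/18$ with probability at least $1/18$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:walk}}

Let $\bC=\bI-(1-\theta^2)\Pi_W$. For a matrix $\bX$ of full column rank with span $V$, define the potential
\[
\Phi(V)=\ln\det(\bX^\top\bC\bX)-\ln\det(\bX^\top\bX).
\]
Let $\mathbf W=(\mathbf w_1,\dots,\mathbf w_K)$. Sylvester's determinant identity gives
\[
e^{\Phi(V)}=\det\big(\theta^2\bI+(1-\theta^2)\mathbf W^\top\Pi_{V^\perp}\mathbf W\big).
\]
So $\Phi_{\min}\le\Phi\le0$, where $\Phi_{\min}=2K\ln\theta$. Call $\bX$ \emph{calibrated} if $\frac12\bI\preceq\bX^\top\bC\bX\preceq2\bI$.

\paragraph{Adding a Direction.}
Let $\bX$ be calibrated, and let $\bg\in V^\perp$ be a unit vector with $|\bg_U|^2\ge\chi$. Put $V^+=V+\R\bg$ and $\Upsilon=\Phi(V)-\Phi(V^+)$. By the matrix determinant lemma,
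\[
e^{-\Upsilon}=1-\sum_i\frac{(1-\theta^2)\langle\bg,\mathbf w_i\rangle^2}{\theta^2+(1-\theta^2)s_i^2}\le1-\frac13\sum_{s_i\ge\theta}\frac{\langle\bg,\mathbf w_i\rangle^2}{s_i^2}=1-\frac{|\bg_U|^2}3 .
\]
Hence $\Upsilon\ge\chi/3$.

\paragraph{Removing a Direction.}
Since $\dim V^+=K+1$, there is a unit vector $\mathbf n\in V^+\cap W^\perp$. It satisfies $\bC\mathbf n=\mathbf n$. So $V^*=V^+\cap\mathbf n^\perp$ has $\Phi(V^*)=\Phi(V^+)$. Let $\bX^*=(\bX,\bg)\bZ^*$ be a $\bC$-orthonormal basis of $V^*$.

The squared $\bC$-distance from $\bg$ to $V$ equals $e^{-\Upsilon}$. Thus, if $\bX\mathbf a+c\bg$ has $\bC$-norm $1$, then $|c|\le e^{\Upsilon/2}$ and $|\mathbf a|\le\sqrt2(1+|c|)$. So all entries of $\bZ^*$ are at most $3e^{\Upsilon/2}$ in absolute value. For an absolute constant $c_2>0$, the Cauchy matrix therefore satisfies $\|\bZ-\bZ^*\|_F\le\sqrt\chi/10$ with probability at least
\[
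\big(c_2\sqrt\chi\,e^{-\Upsilon}/K\big)^{K(K+1)}\ge q^{-1}e^{-A\Upsilon/2},\qquad\text{where }A=O\Big(\frac{K^2\ln(2K/\chi)+\ln(1/q)}{\chi}\Big).
\]
The inequality uses $\Upsilon\ge\chi/3$.

Suppose this event occurs. The columns of $(\bX^*,\mathbf n)$ form a $\bC$-orthonormal basis of $V^+$, and $(\bX,\bg)^\top\bC(\bX,\bg)\preceq3\bI$. So the new matrix is $\bX'=\bX^*\mathbf Q+\mathbf n\mathbf b^\top$ with $\|\mathbf Q-\bI\|_F^2+|\mathbf b|^2\le3\chi/100$. It follows that
\[
\bX'^\top\bC\bX'=\mathbf Q^\top\mathbf Q+\mathbf b\mathbf b^\top,\qquad\bX'^\top\bX'\succeq\mathbf Q^\top\bX^{*\top}\bX^*\mathbf Q .
\]
Hence $\bX'$ is calibrated, and its span $V'$ satisfies
\[
\Phi(V')\le\Phi(V^*)+\ln(1+|\mathbf Q^{-\top}\mathbf b|^2)\le\Phi(V)-\Upsilon+\chi/6\le\Phi(V)-\Upsilon/2 .
\]

\paragraph{Iterating.}
Suppose that $\bX$ is calibrated and $\Phi(V)-\Phi_{\min}<j\chi/6$. We claim that the walk visits a good subspace within $j$ steps with probability at least $e^{-A(\Phi(V)-\Phi_{\min})}$. The claim is vacuous for $j=0$, and it is trivial if $V$ is good. Otherwise, induction on $j$ bounds the probability from below by
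\[
\E_\bg\Big[\Ind(|\bg_U|^2\ge\chi)\,q^{-1}e^{-A\Upsilon/2}\,e^{-A(\Phi(V)-\Upsilon/2-\Phi_{\min})}\Big]\ge e^{-A(\Phi(V)-\Phi_{\min})}.
\]

Finally, some $\bZ_0$ with entries at most $1/\theta$ in absolute value makes $(\mathbf e_1,\dots,\mathbf e_K)\bZ_0$ a $\bC$-orthonormal system. The initial matrix is calibrated whenever $\|\bZ-\bZ_0\|_F\le1/10$. This has probability at least $(\Omega(\theta^2/K))^{K^2}$. Since $\ln(1/\theta)=O(\ln\Gamma)$, the claim with $j=T$ proves the proposition. \qed

\section{Omitted Technical Facts}\label{app:omit}

\begin{proof}[Proof of Lemma~\ref{lem:proxy}]
Clipping does not increase the gradient. Let $f_0=T_sf_B$ with $s=1-\Delta^2/L$. Then
\[
\|f_B-f_0\|^2\le(1-s)\sum_jj\|f_B^{[j]}\|^2\le\Delta^2 .
\]
The function $f_0$ depends only on $\x_W$ and is bounded by $B$. By Gaussian integration by parts, it is Lipschitz with constant $B/\sqrt{1-s^2}\le B\sqrt L/\Delta$.

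Let $\mathbf c_S=\E[\x_V\mid S]$. In each coordinate, the bounded intervals have total length at most $2\sqrt{2\ln n}$. The two unbounded intervals have conditional variance at most $1$. So $\E|\x_V-\mathbf c_S|^2\le K(2+8\ln n)/n$. Also, $\E|\Pi_W(\x_{V^\perp}-\x_U)|^2=\sum_{s_i<\theta}s_i^2\le K\theta^2$. By the choice of $n$ and $\theta$, we get $\|f_0(\x)-f_0(\mathbf c_S+\x_U)\|\le\Delta$.

Let $t$ be $f_0(\mathbf c_S+\x_U)$ rounded toward zero to $\cA$. Then $\|t-f_B\|\le3\Delta$. Since $\|f-f_B\|\le\eps_0$, the first bound follows. Clipping is a contraction, so $\|f_B-\bar y\|\le\sqrt\opt+\Delta$. This gives the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Let $V$ be any subspace, and define $s_1,\dots,s_K$ as in Section~\ref{sec:alg}. Put $Q=|\x_W|^2-\E[|\x_W|^2\mid\x_V]$ and $g'=g-\E[g\mid\x_V]$. Then $\|Q\|^2=2\sum_i(1-(1-s_i^2)^2)\ge2\sum_is_i^2$. The Gaussian Poincar\'e inequality on $V^\perp$ gives $\|g'\|\le\max_is_i\le\|Q\|/\sqrt2$.

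Suppose that $(\x,y')$ matches two moments relative to $V$ and that $\|f-y'\|^2\le\zeta$. Then $\E[y'Q]=0$, so
\[
\sqrt\zeta\,\|Q\|\ge\E[fQ]\ge(1-2^{-1/2})\|Q\|^2 .
\]
Hence $\|f-\E[f\mid\x_V]\|^2\le(1+2^{-1/2})^2\|Q\|^2\le34\zeta$.

The lower bound is the usual one for Lipschitz regression. Tile $[-1,1]^K$ by $s^{-K}$ cubes of side $2s$. On each cube, let $g$ be a random sign times the distance to the boundary of the cube, and let $g=0$ elsewhere. With fewer than $s^{-K}/2$ samples, at least half of the signs are unobserved. Any learner then has error $\Omega_K(s^2)$ with probability at least $1/2$. Take $s$ to be a large multiple of $\sqrt\eps$, depending on $K$.
\end{proof}

\end{document}
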